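# Dissimilar Batch Decompositions Before and After Imputation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dataset with lost entries can be split into dissimilar batches either before or after those entries are imputed. We ask how many more batches are needed before imputation than after the worst possible imputation. For random datasets with $d$ continuous entries and an entrywise tolerance, we find both minimum sizes asymptotically. Their limiting ratio is at most $\frac{1}{d+1}\binom{d+1}{\lceil d/2\rceil}$, a Catalan number when $d$ is even, and this bound is best possible. The ratio equals one for every density exactly when the dominant corruption patterns form a $\beta$-acyclic hypergraph. We also obtain the optimal slope in a linear bound for the chromatic number of a family of axis-parallel flats in terms of its clique number.

**Key words:** Random Datasets; Partially Corrupted Entries; Imputation; Imperfection Ratio; Acyclic Hypergraphs.

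**AMS Subject Classification:** Primary: 60D05, 05C15; Secondary: 05C17, 05C65.

## 1 Introduction

Predictive models are usually trained on one batch of data at a time, and a batch filled with near duplicates teaches the model little. Ganesan [7] modelled this with $n$ independent data points, some of them corrupted. He determined, up to constant factors, the least number $\tau_k$ of batches for which each point resembles at most $k-1$ others in its batch. A distinctive choice in [7] is that the batches are formed *before* any imputation. Two points therefore count as similar unless their surviving entries tell them apart.

In this paper we ask what this choice costs. Suppose that an adversary first fills in all lost entries and that we form the batches afterwards. Let $\sigma_k$ be the number of batches that the adversary can force. Then $\sigma_k\le\tau_k$. *Is batching before imputation any worse than batching after the worst imputation, and if so, by how much?*

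We answer this for data points with $d$ continuous entries, any subset of which may be lost, when each entry is compared up to a tolerance. We find $\tau_k$ and $\sigma_k$ up to a factor $1+o(1)$ and show that the supremum of their limiting ratio is exactly
$$\kappa_d:=\frac1{d+1}\binom{d+1}{\lceil d/2\rceil}. \tag{1.1}$$
The first values are $1,1,\frac32,2,\frac{10}3,5,\frac{35}4,14$, and $\kappa_d\sim\sqrt{8/\pi}\,2^d d^{-3/2}$. We also characterize the corruption patterns for which nothing is lost.

Two remarks explain the setting.

*Remark 1*: A point with a lost entry may resemble several other points through different values of that entry, whereas an imputation must commit to one value. This is the source of the gap.

*Remark 2*: In [7] a corrupted point loses all its continuous entries, and Remark 4 there suggests that partial corruption can be handled similarly. Theorem 1 below confirms this for the order of $\tau_k$. The leading constant, however, depends on how the corruption patterns overlap.

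Without corruption, $\tau_1$ is the chromatic number of a random geometric graph. Its asymptotics are due to Penrose [20] and McDiarmid and Müller [18], and Kang, Müller and Sereni [15] treated the improper colourings that correspond to $k>1$. For the maximum norm, the chromatic and clique numbers are asymptotically equal [18]. Our results show that lost entries can separate them by the factor $\kappa_d$ and no more. Sequels to [7] consider categorical data, anomalies and deterministic datasets (see [8], [9] and their references). To our knowledge, the comparison with imputation has not been studied.

Our limit constants are the weighted fractional chromatic and clique numbers of an intersection graph of subcubes. Johnson and Markström [14] studied Turán and Ramsey problems for such graphs. The largest ratio of the two numbers is the imperfection ratio of Gerke and McDiarmid [10]. In constraint satisfaction, tree structure is known to give perfect graphs [13], [21]. The weighted clique number can be computed efficiently for $\beta$-acyclic hypergraphs [4], [6], and it can be approximated by covering a constraint graph with forests [17]. Theorem 2 shows that $\beta$-acyclicity is the exact condition for perfection. It also finds the imperfection ratio for the family of all patterns and for every family of two-element patterns.

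The next section contains all statements and proofs. Theorem 1 gives the asymptotics and Theorem 2 evaluates the ratio. Theorem 3 treats the Euclidean distance used in [7], for which we determine the worst ratio only up to a factor $O(d^{3/2})$. Table 1 lists the main symbols.

**Table 1.** Notation.

| Symbol | Meaning |
|---|---|
| $X_j,\ Y_j$ | continuous part and label of the $j$th data point |
| $M_j$ | pattern of the $j$th point (its surviving entries) |
| $q_A$ | probability of the pattern $A$ |
| $f_A$ | marginal density of the entries in $A$ |
| $p_{up}$ | largest probability of a label |
| $r_n$ | tolerance |
| $\tau_k,\ \sigma_k$ | minimum size before imputation, and after the worst imputation |
| $\chi(w),\ \omega(w)$ | fractional chromatic number and clique number of a weight $w$ |
| $\kappa(\mathcal A)$ | supremum of $\chi/\omega$ for the pattern family $\mathcal A$ |

## 2 Partially Corrupted Datasets

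Fix $d\ge1$ and write $[d]=\{1,\dots,d\}$. The restriction of a vector $x$ to $A\subseteq[d]$ is denoted by $x_A$. We take three independent i.i.d. sequences indexed by $1\le j\le n$:

- The vectors $X_j\in\mathbb R^d$ have a density $f$ that does not depend on $n$.
- The labels $Y_j$ have a distribution $p(\cdot)$ on a finite set, with largest value $p_{up}=p(y_0)$.
- The *patterns* $M_j\subseteq[d]$ satisfy $\mathbb P(M_j=A)=q_A$.

The distributions of labels and patterns may depend on $n$. The entry $X_j(i)$ survives if $i\in M_j$ and is lost otherwise. Distinct data points $u,v$ are *similar* if
$$Y_u=Y_v\quad\text{and}\quad|X_u(i)-X_v(i)|<r_n\ \text{ for all } i\in M_u\cap M_v. \tag{2.1}$$

Let $f_A$ be the density of $(X_j)_A$, with $f_\emptyset=1$. We assume that
$$f_A\text{ is continuous and vanishes at infinity for every }A\neq\emptyset. \tag{2.2}$$
With $\Delta_A:=np_{up}q_Ar_n^{|A|}$ and $\Delta:=\sum_A\Delta_A$, we also assume that
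$$r_n\to0\quad\text{and}\quad\frac{\Delta}{\log n}\to\infty. \tag{2.3}$$
Constants never depend on $n$, and *with high probability* means with probability tending to one.

*Remark 3*: The corruption model of [7] is $q_\emptyset=p_0$, $q_{[d]}=1-p_0$. In that case our $\Delta$ is within a factor two of the parameter $\Delta$ there. Condition (2.2) holds for finite Gaussian mixtures and for continuous densities with compact support.

*Remark 4*: With the Euclidean distance, the leading constant of $\tau_1$ involves the sphere packing density even when nothing is corrupted [18]. The entrywise tolerance in (2.1) isolates the effect of corruption.

A *word* over a set $S$ with pattern $A$ is an element $z\in S^A$. For words over $\mathbb R$ we define
$$w_n(z):=\Delta_Af_A(z),\qquad z\in\mathbb R^A.$$
Our first step shows that $w_n$ describes the local counts of the dataset. Given an integer $L\ge1$, a label $y$, a pattern $A$ and $c\in\mathbb Z^A$, define the *cell*
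$$V(y,A,c):=\{j:\ Y_j=y,\ M_j=A,\ \lfloor LX_j(i)/r_n\rfloor=c_i\text{ for all }i\in A\}.$$

**Lemma 1.** *Assume (2.2) and (2.3), and fix $L\ge1$ and $\delta>0$. There is a constant $\gamma>0$ such that for large $n$, with probability at least $1-4ne^{-\gamma\Delta}$, every cell satisfies*
$$\Big|\#V(y,A,c)-\frac{p(y)}{p_{up}}L^{-|A|}\,w_n(r_nc/L)\Big|\le\delta L^{-d}\Delta. \tag{2.4}$$

We collect the quoted results that we need in one lemma. A *$\beta$-cycle* in a set family $\mathcal A$ consists of $t\ge3$ distinct elements $i_1,\dots,i_t$ and sets $A_1,\dots,A_t\in\mathcal A$ such that
$$A_l\cap\{i_1,\dots,i_t\}=\{i_l,i_{l+1}\}\quad\text{for all }l,\qquad i_{t+1}:=i_1.$$
A family without such a cycle is *$\beta$-acyclic*.

**Lemma 2.** *(i) If $N$ is Binomial with mean $\mu$, then $\mathbb P(|N-\mu|\ge t)\le2\exp\big(-\frac{t^2}{2\mu+t}\big)$ for $t>0$.*

*(ii) If $\mathcal A$ is $\beta$-acyclic and $\bigcup\mathcal A\ne\emptyset$, then there is a $v\in\bigcup\mathcal A$ such that the members of $\mathcal A$ containing $v$ form a chain under inclusion.*

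*(iii) If every nonempty vertex set $U$ of a multigraph spans at most $a(\#U-1)$ edges, where $a$ is a positive integer, then the edges can be partitioned into $a$ forests.*

Part (i) follows from Theorem 2.1 of [12]. Part (ii) is due to Brouwer and Kolen [5] (see also [3]), and part (iii) to Nash-Williams [19].

*Proof of Lemma 1*: Each cell size is Binomial. Since the $f_A$ are bounded and uniformly continuous, its mean $\mu$ is $O(\Delta)$ and differs by $o(\Delta)$ from the term subtracted in (2.4), uniformly over cells. So it suffices to exclude deviations of size $t:=\delta L^{-d}\Delta/2$ from the means.

The means add up to $n$, so at most $n$ cells have $\mu\ge1$. By Lemma 2(i), each of these deviates with probability at most $2e^{-\gamma\Delta}$.

For large $n$ we have $t>1$, so a cell with $\mu<1$ deviates only if it has at least $\lceil t\rceil$ points. By a union bound this has probability at most $\mu^{\lceil t\rceil}/\lceil t\rceil!\le 2^{1-t}\mu$. These probabilities sum to at most $2^{1-t}n$, and the lemma follows after decreasing $\gamma$. ∎

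We now turn to decompositions. An *imputation* replaces each lost entry of each data point by a real number. The resulting points all have pattern $[d]$ and are compared by (2.1).

**Definition 1.** A partition of a dataset into batches is *$k$-good* if each point is similar to at most $k-1$ other points of its batch. We let $\tau_k$ be the minimum number of batches in a $k$-good partition. We let $\sigma_k$ be the maximum, over all imputations, of the same quantity for the imputed dataset.

Two points are similar exactly when some imputation makes them similar. Hence $\sigma_k\le\tau_k$. For $k=1$ the two numbers differ only in the order of play, since $\tau_1$ is the minimum size of a partition that is $1$-good after every imputation.

*Remark 5*: In [7] each batch must also contain an uncorrupted point. If $q_\emptyset=0$ and $q_{[d]}$ is bounded away from zero, then Theorem 1 remains true with this requirement added to the definition of $\tau_k$. We verify this after the proof of part (a).

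To describe the limits, call two words *compatible* if they agree on the intersection of their patterns. Distinct compatible words have distinct patterns, and pairwise compatible words are restrictions of a single $x\in S^d$. A set of words is *independent* if no two distinct members are compatible. A *weight* is a nonnegative function $w$ on the words over a finite set $S$, and we put
$$\omega(w):=\max_{x\in S^d}\sum_{A\subseteq[d]}w(x_A),\qquad \chi(w):=\min\Big\{\sum_I\lambda_I:\ \lambda_I\ge0,\ \sum_{I\ni z}\lambda_I\ge w(z)\text{ for all }z\Big\},$$
where $I$ runs over independent sets.

Both functionals are monotone, positively homogeneous and subadditive. An independent set contains at most one restriction of any $x$, and each $S^A$ is independent, so
$$\omega(w)\le\chi(w)\le\sum_A\max_{z\in S^A}w(z). \tag{2.5}$$
In particular, changing every value of $w$ by at most $\delta$ changes $\omega$ and $\chi$ by at most $2^d\delta$.

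For an integer weight $w$, a *$w$-colouring* gives each word $z$ a set $C(z)$ of $w(z)$ colours, with disjoint sets for distinct compatible words. It needs at least $\chi(w)$ colours. Rounding up the $\lambda_I$ shows that $\chi(w)+K_S$ colours suffice, where $K_S$ is the number of independent sets.

Let $w_n|_S$ be the restriction of $w_n$ to words over a finite set $S\subset\mathbb R$, and set
$$\chi_n:=\sup_S\chi(w_n|_S),\qquad\omega_n:=\sup_S\omega(w_n|_S)=\sup_{x\in\mathbb R^d}\sum_A\Delta_Af_A(x_A).$$
By (2.5), both lie between $\max_A(\Delta_A\max f_A)$ and $\sum_A\Delta_A\max f_A$, so both have order $\Delta$.

A weight is *supported on* a family $\mathcal A$ if it vanishes on all words with pattern outside $\mathcal A$. We let $\kappa(\mathcal A)$ be the supremum of $\chi(w)/\omega(w)$ over all finite $S$ and all nonzero weights supported on $\mathcal A$.

**Theorem 1.** *Assume (2.2) and (2.3), and let $1\le k=k(n)=o(\Delta)$.*

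*(a) For every $\varepsilon>0$ there is a constant $\gamma>0$ such that for large $n$,*
$$\mathbb P\Big(\Big|\frac{k\tau_k}{\chi_n}-1\Big|\le\varepsilon\ \text{ and }\ \Big|\frac{k\sigma_k}{\omega_n}-1\Big|\le\varepsilon\Big)\ge1-8ne^{-\gamma\Delta}. \tag{2.6}$$

*(b) Suppose that $\Delta_A/\Delta\to a_A$ for every $A$, and let $\mathcal A:=\{A:a_A>0\}$ be the family of dominant patterns. Then $\tau_k/\sigma_k$ converges in probability to a constant that does not depend on $k$. The supremum of this constant over all densities satisfying (2.2) equals $\kappa(\mathcal A)$.*

If the $q_A$ do not depend on $n$, then the dominant patterns are those of least size among the patterns with $q_A>0$. If each entry is lost independently with probability $p_0$, and $p_0/r_n$ has a finite positive limit, then every pattern is dominant.

*Example*: Suppose that there is a point $x^*$ such that $x^*_A$ maximizes $f_A$ whenever $q_A>0$. Then $\chi_n=\omega_n=\sum_A\Delta_A\max f_A$. For the corruption model of Remark 3 this gives, for every $f$ satisfying (2.2),
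$$\tau_k\sim\sigma_k\sim\frac{np_{up}}k\big(p_0+(1-p_0)r_n^d\max f\big).$$
For independent entries, each lost independently with probability $p_0$, it gives
$$\tau_k\sim\sigma_k\sim\frac{np_{up}}k\prod_{i=1}^d\big(p_0+(1-p_0)r_n\max f_{\{i\}}\big).$$
For Gaussian data we can take $x^*$ to be the mean. The proof below then shows that imputing by the mean is asymptotically the worst imputation.

On the other hand, let $d=3$ and mark lost entries by $*$. The compatibility graph of the words
$${*}00,\quad 1{*}0,\quad 11{*},\quad {*}11,\quad 2{*}1,\quad {*}01,\quad 00{*}$$
is a cycle of length seven. Their indicator has $\omega=2$ and $\chi=7/3$, so by part (b) a gap does occur.

The upper bound for $\sigma_k$ has to hold for all imputations at once. We use the following deterministic lemma, which is based on the shifting technique of Hochbaum and Maass [11].

**Lemma 3.** *Let $J>d$ be an integer. Suppose that a set of data points is partitioned into groups, each having a single pattern. Suppose also that the groups with pattern $A$ are sorted into $h_A$ types, so that points in different groups of the same pattern and type are never similar.*

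*For an axis-parallel cube $Q$ of side $Jr_n$, let $N_A(Q)$ be the largest size of a group with pattern $A$ that contains a point $j$ with $(X_j)_A\in Q_A$, or zero if there is no such group. Then after any imputation the set has a $k$-good partition of size at most*
$$\frac{J}{(J-d)k}\max_Q\sum_Ah_AN_A(Q)+J\sum_Ah_A.$$

*Proof of Lemma 3*: Call a residue $l$ modulo $J$ *allowed* for an imputed point if none of its coordinates $t$ satisfies $\lfloor t/r_n\rfloor\equiv l$. Each point has at least $J-d$ allowed residues. Go through the points of a group $V$, giving each an allowed residue that has been used least often so far in $V$. When a residue is used for the $u$th time, at least $J-d$ residues have each been used at least $u-1$ times already. So no residue is used more than $\lceil\#V/(J-d)\rceil$ times.

The points with residue $l$ lie in an array of cubes of side $(J-1)r_n$, separated by gaps of width $r_n$. Points in different cubes are not similar, so different cubes may reuse the same batches. Enlarge one of these cubes to a cube $Q$ of side $Jr_n$. For each pattern $A$ and each of its types, reserve $\lceil N_A(Q)/((J-d)k)\rceil$ batches. Spread the relevant points of each group over these batches, at most $k$ to a batch.

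Imputation creates no new similar pairs, so these batches are $k$-good. Summing over the $J$ residues gives the bound. ∎

*Proof of Theorem 1(a)*: Fix $\delta>0$ and integers $L\ge1$ and $J>d$. We assume that $n$ is large and that (2.4) holds both for this $L$ and for $L=1$.

By (2.2), there are a finite set $S\subset\mathbb R$ and a map $\phi:\mathbb R\to S$, applied to words entrywise, such that
$$|w_n(z)-w_n(\phi(z))|\le\delta\Delta\quad\text{for all words }z\text{ over }\mathbb R. \tag{2.7}$$
Indeed, take a fine grid in a long interval $[-K,K]$, including the endpoints, and let $\phi$ choose a nearest grid point. Neither $S$ nor $\phi$ depends on $n$. The map $\phi$ preserves patterns and compatibility, so preimages of independent sets are independent. Consequently
$$\chi_n\le\chi(w_n|_S)+2^d\delta\Delta,\qquad\omega_n\le\omega(w_n|_S)+2^d\delta\Delta.$$

We begin with the lower bounds, using the cells with $L=1$. For $z\in S^A$ put $V(z):=V(y_0,A,\lfloor z/r_n\rfloor)$. These sets are disjoint for large $n$, and $\#V(z)\ge w_n(z)-2\delta\Delta$ by (2.4) and continuity. If $z$ and $z'$ are compatible or equal, then any two points of $V(z)\cup V(z')$ are similar.

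A $1$-good partition therefore gives a colouring for the weight $z\mapsto\#V(z)$. Moreover, greedy colouring splits each batch of a $k$-good partition into at most $k$ batches that are $1$-good. Hence
$$k\tau_k\ge\tau_1\ge\chi_n-3\cdot2^d\delta\Delta. \tag{2.8}$$

Next choose $x\in S^d$ attaining $\omega(w_n|_S)$, and impute every lost $i$th entry by $x_i$. All points of $\bigcup_AV(x_A)$ then lie in one half-open cube of side $r_n$. They are pairwise similar, so a $k$-good batch contains at most $k$ of them. Thus
$$k\sigma_k\ge\omega_n-3\cdot2^d\delta\Delta. \tag{2.9}$$

For the upper bounds we use the cells with parameter $L$. Write $\hat c:=\phi(r_nc/L)$. By (2.4) and (2.7),
$$\#V(y,A,c)\le L^{-|A|}\big(w_n(\hat c)+2\delta\Delta\big). \tag{2.10}$$
Define an integer weight on the words over $S$ by
$$b(z):=\Big\lceil\frac{w_n(z)+2\delta\Delta}{kL^d}\Big\rceil.$$
It has a colouring $C$ with at most $(\chi_n+2^{d+1}\delta\Delta)/(kL^d)+2^d+K_S$ colours.

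Index the batches by pairs $(\rho,\alpha)$, where $\rho\in\{0,\dots,L\}^d$ and $\alpha$ is a colour. The cell $V(y,A,c)$ may use the batch $(\rho,\alpha)$ if
$$\rho_A\equiv c\pmod{L+1}\quad\text{and}\quad\alpha\in C(\hat c).$$
There are $(L+1)^{d-|A|}b(\hat c)$ such batches. By (2.10), we can spread the cell over them with at most $k$ points in each.

Suppose that two similar points in one batch come from the cells $V(y,A,c)$ and $V(y',A',c')$. Then $y=y'$. For $i\in A\cap A'$ we have $|c_i-c'_i|\le L$ and $c_i\equiv c_i'\pmod{L+1}$, so $c_i=c_i'$. The words $\hat c$ and $\hat c'$ are thus compatible and share a colour, which forces $A=A'$. The two cells therefore coincide. So the partition is $k$-good, and
$$k\tau_k\le(1+1/L)^d\big(\chi_n+2^{d+1}\delta\Delta\big)+O(k). \tag{2.11}$$

Finally, apply Lemma 3 with the cells as groups and with $c$ modulo $L+1$ as the type, so that $h_A=(L+1)^{|A|}$. For any cube $Q$ of side $Jr_n$ and any $x\in Q$, uniform continuity and (2.4) give $N_A(Q)\le L^{-|A|}(w_n(x_A)+2\delta\Delta)$. Hence
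$$k\sigma_k\le\frac J{J-d}(1+1/L)^d\big(\omega_n+2^{d+1}\delta\Delta\big)+O(k). \tag{2.12}$$

Recall that $\chi_n$ and $\omega_n$ have order $\Delta$ and that $k=o(\Delta)$. Taking $\delta$ small and $L,J$ large in (2.8), (2.9), (2.11) and (2.12) proves (2.6). ∎

*Proof of Remark 5*: Only the upper bound for $\tau_k$ needs attention. Choose $J$ closed cubes, each of positive $f$-mass, whose projections on every axis are pairwise disjoint. For large $n$, a cell with nonempty pattern can be similar to uncorrupted points from at most one of these cubes. Divide the cell evenly into $J-1$ parts, attached to $J-1$ of the other cubes.

For each cube, batch the attached parts by the construction leading to (2.11), with $b$ replaced by $\lceil b/(J-1)\rceil$. In total this multiplies the main term of (2.11) by $J/(J-1)$.

Since $q_\emptyset=0$, there are $O(\Delta)=O(nr_n)=o(n)$ batches. By Lemma 2(i), each cube contains order $n$ uncorrupted points, except with probability exponentially small in $n$. Move one such point into each batch attached to that cube, using distinct points for distinct batches. The new point is similar to no other member of its batch, so the partition remains $k$-good. ∎

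*Proof of Theorem 1(b)*: The function $w_n/\Delta$ converges uniformly to $w_\infty(z):=a_Af_A(z)$, which is supported on $\mathcal A$. By part (a) and the continuity of $\chi$ and $\omega$, the ratio $\tau_k/\sigma_k$ converges in probability to
$$\frac{\sup_S\chi(w_\infty|_S)}{\sup_S\omega(w_\infty|_S)}\le\kappa(\mathcal A). \tag{2.13}$$

For the converse, let $w$ be any nonzero weight over $[m]$ supported on $\mathcal A$. We must approximate it by the marginals of a single density. Put $\psi(t):=\max(1-|t|,0)$, and for $L\ge2$ define
$$g(x):=\sum_{A\in\mathcal A}\ \sum_{z\in[m]^A}\frac{w(z)}{a_A}\prod_{i\in A}\psi\big(L(x_i-z_i)\big)\prod_{i\notin A}\frac{\psi(x_i/L)}L.$$
The density $f:=g/\int g$ satisfies (2.2).

Consider the $B$-marginal of the term indexed by $(A,z)$. Each $i\in A\setminus B$ contributes a factor $1/L$ on integration, and each $i\in B\setminus A$ contributes a factor at most $1/L$. All other coordinates contribute at most one. Therefore, for every $B$ and uniformly in $x$,
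$$a_Bg_B(x_B)=\sum_{z\in[m]^B}w(z)\prod_{i\in B}\psi\big(L(x_i-z_i)\big)+O(1/L),$$
with a nonnegative error term.

The left side is at least $w(x_B)$ when $x\in[m]^d$. For general $x$ it is at most $w(x'_B)+O(1/L)$, where $x'$ is a nearest point of $[m]^d$. The ratio in (2.13) is unaffected by scaling, so it is at least $\chi(w)/(\omega(w)+O(1/L))$. Now let $L\to\infty$ and take the supremum over $w$. ∎

Our next result evaluates $\kappa(\mathcal A)$. Put $\kappa_{d,0}:=1$ and
$$\kappa_{d,s}:=\frac1{d-s+1}\binom ds=\frac1{d+1}\binom{d+1}s,\qquad1\le s\le d.$$
The largest of these numbers is $\kappa_d$ from (1.1), attained at $s=\lceil d/2\rceil$. A *layer* is the family of all subsets of $[d]$ of a given size.

**Theorem 2.** *Let $\mathcal A$ be a nonempty family of subsets of $[d]$.*

*(a) If $\mathcal A$ is $\beta$-acyclic, then every integer weight $w$ supported on $\mathcal A$ has a colouring with $\omega(w)$ colours, and $\kappa(\mathcal A)=1$. Otherwise $\kappa(\mathcal A)\ge d/(d-1)$.*

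*(b) We have*
$$\kappa(\mathcal A)\le\max_{A\in\mathcal A}\kappa_{d,|A|},$$
*with equality if $\mathcal A$ is a union of layers. In particular, the maximum of $\kappa(\mathcal A)$ over all families is $\kappa_d$.*

*(c) If all members of $\mathcal A$ have two elements, then $\kappa(\mathcal A)$ is the fractional arboricity of the graph $\mathcal A$:*
$$\kappa(\mathcal A)=\max_{\emptyset\ne\mathcal B\subseteq\mathcal A}\frac{\#\mathcal B}{\#\bigcup\mathcal B-1}.$$

*Example (contd)*: Suppose that the entries are consecutive measurements and that each data point is observed during one time window. The patterns are then intervals, which form a $\beta$-acyclic family, so asymptotically nothing is lost by batching first.

In contrast, suppose that a fixed positive fraction of the points lose $l$ uniformly chosen entries, where $1\le l<d$, and that the other points lose none. However small this fraction is, the supremum of the limiting ratio over densities is $\binom dl/(l+1)$. It equals $d/2$ for $l=1$ and $\kappa_d$ for $l=\lfloor d/2\rfloor$. The supremum is also $\kappa_d$ when each entry is lost independently with probability $r_n$.

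*Remark 6*: Words over $\mathbb R$ are axis-parallel flats in $\mathbb R^d$, and compatible words are flats that meet. Take any finite multiset of such flats in which no point is covered more than $\omega$ times. The proof below splits it into at most $\kappa_d\,\omega+d!\,2^d$ classes of pairwise disjoint flats. By part (b), the slope $\kappa_d$ cannot be reduced, whatever the additive constant.

All the lower bounds in Theorem 2 come from one construction. It uses the deletion method [1] and the cylinder intersections of Babai, Nisan and Szegedy [2].

**Lemma 4.** *Let $\mathcal B$ be a nonempty family of $s$-element subsets of $[d]$, where $s\ge1$, and let $D:=\#\bigcup\mathcal B$. For every $\varepsilon>0$ there is a set $R$ of words over some $[m]$, all with patterns in $\mathcal B$, whose indicator satisfies*
$$\omega(\mathbf 1_R)\le D-s+1\quad\text{and}\quad\chi(\mathbf 1_R)\ge\#\mathcal B-\varepsilon.$$

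*Proof of Lemma 4*: We may assume that $\bigcup\mathcal B=[D]$. Fix $0<\delta<1$ and put
$$\theta:=\frac{\log m}m,\qquad\mu:=\theta m^s=m^{s-1}\log m.$$
Form $R_0$ by keeping each word with pattern in $\mathcal B$ independently with probability $\theta$. We claim that the following three statements hold with probability tending to one as $m\to\infty$.

First, $\#R_0\ge(\#\mathcal B-\delta)\mu$. This follows from Lemma 2(i).

Second, $R_0$ contains at most $\delta\mu$ sets of $D-s+2$ pairwise compatible words. Such a set is determined by a subfamily of $\mathcal B$ and a point of $[m]^D$. The expected number of them is therefore at most
$$2^{\#\mathcal B}m^D\theta^{D-s+2}=2^{\#\mathcal B}m^{s-2}(\log m)^{D-s+2}=o(\mu),$$
and Markov's inequality applies.

Third, call $T\subseteq[m]^A$ a *cylinder intersection* if there are sets $U_i\subseteq[m]^{A\setminus\{i\}}$ such that
$$T=\{z\in[m]^A:\ z_{A\setminus\{i\}}\in U_i\text{ for all }i\in A\}.$$
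Then for all $A\in\mathcal B$ and all cylinder intersections $T\subseteq[m]^A$,
$$\#(R_0\cap T)\le\theta\,\#T+\delta\mu. \tag{2.14}$$
Indeed, each $A$ has at most $2^{sm^{s-1}}=e^{o(\mu)}$ cylinder intersections. By Lemma 2(i), each violates (2.14) with probability at most $2e^{-\delta^2\mu/3}$.

Fix an $R_0$ with these three properties. Delete one word from every set of $D-s+2$ pairwise compatible words, and call the remainder $R$. Then $\omega(\mathbf 1_R)\le D-s+1$ and $\#R\ge(\#\mathcal B-2\delta)\mu$.

Let $I\subseteq R$ be independent. For $A\in\mathcal B$, let $T^A$ be the cylinder intersection whose sets $U_i$ are the projections of $I\cap[m]^A$. Clearly $I\cap[m]^A\subseteq T^A$. We claim that the sets
$$\{x\in[m]^D:\ x_A\in T^A\},\qquad A\in\mathcal B,$$
are pairwise disjoint.

Suppose that $x_A\in T^A$ and $x_B\in T^B$ with $A\ne B$. Since $|A|=|B|$, there is an $i\in A\setminus B$. Some word of $I$ with pattern $A$ agrees with $x$ on $A\setminus\{i\}$, and hence on $A\cap B$. In the same way, some word of $I$ with pattern $B$ agrees with $x$ on $A\cap B$. These two words are distinct and compatible, a contradiction.

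The claim gives $\sum_A\#T^A\le m^s$, and so (2.14) yields $\#I\le(1+\delta\,\#\mathcal B)\mu$. Summing the constraints that define $\chi$ over $z\in R$, we obtain
$$\chi(\mathbf 1_R)\ge\frac{\#R}{\max_I\#I}\ge\frac{\#\mathcal B-2\delta}{1+\delta\,\#\mathcal B}.$$
It remains to take $\delta$ small. ∎

*Proof of Theorem 2(a)*: Let $\mathcal A$ be $\beta$-acyclic. We use induction on $\#\bigcup\mathcal A$, the case $\mathcal A=\{\emptyset\}$ being trivial. We eliminate one coordinate in the manner of [4], and then lift a colouring back.

Take $v$ from Lemma 2(ii). Let $A_1\subset\dots\subset A_t$ be the members of $\mathcal A$ containing $v$, and put $B_j:=A_j\setminus\{v\}$. For $u\in S^{B_j}$ define
$$H_j(u):=\max_{a\in S}\sum_{l\le j}w(u_{B_l},a),\qquad e(u):=H_j(u)-H_{j-1}(u_{B_{j-1}})\ge0.$$
Here $(u_{B_l},a)$ is the word with pattern $A_l$ that has the letter $a$ in position $v$, and $H_0:=0$. Set $e=0$ on all other words.

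Let $w':=w+e$ on words whose pattern avoids $v$, and $w':=0$ on the rest. The weight $w'$ is supported on $\{A\setminus\{v\}:A\in\mathcal A\}$. This family is $\beta$-acyclic, because a $\beta$-cycle in it would give one in $\mathcal A$. For every $x\in S^d$, telescoping gives
$$\sum_Aw'(x_A)=\sum_{A\not\ni v}w(x_A)+H_t(x_{B_t}).$$
The right side is the maximum of $\sum_Aw(x_A)$ over the choice of $x_v$. Hence $\omega(w')=\omega(w)$, and by induction there is a $w'$-colouring with $\omega(w)$ colours.

For each word $u$ whose pattern avoids $v$, split its colour set into a set $C(u)$ of size $w(u)$ and a reserve $E(u)$ of size $e(u)$. Then, for $j=1,\dots,t$ in turn and for each $z\in S^{A_j}$, choose
$$C(z)\subseteq\bigcup_{l\le j}E(z_{B_l})\ \setminus\ \bigcup_{l<j}C(z_{A_l}),\qquad\#C(z)=w(z). \tag{2.15}$$
To see that this is possible, note that the words $z_{B_l}$ are distinct and compatible, so their reserves are disjoint. The first union thus has size $H_j(z_{B_j})\ge\sum_{l\le j}w(z_{A_l})$. All remaining words have weight zero.

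Now take two distinct compatible words of positive weight.

- If neither pattern contains $v$, their colour sets are disjoint by the choice of the $w'$-colouring.
- If both patterns contain $v$, one word is a restriction of the other, and (2.15) makes their colour sets disjoint.
- Otherwise one word is some $z\in S^{A_j}$ and the other is a word $u$ whose pattern avoids $v$. Then $u$ is compatible with, or equal to, each $z_{B_l}$ with $l\le j$. In both cases $C(u)\cap E(z_{B_l})=\emptyset$, so $C(u)\cap C(z)=\emptyset$.

This completes the induction. By homogeneity and continuity, $\chi(w)=\omega(w)$ for all real weights supported on $\mathcal A$.

Conversely, suppose that $\mathcal A$ has a $\beta$-cycle of length $t\le d$. Apply Lemma 4 to the $t$ pairs $\{i_l,i_{l+1}\}$, for which $D-s+1=t-1$. Extend each word with pattern $\{i_l,i_{l+1}\}$ to the pattern $A_l$ by writing the letter $1$ in the new positions. These positions lie outside $\{i_1,\dots,i_t\}$, so compatibility is unchanged. Hence $\kappa(\mathcal A)\ge t/(t-1)\ge d/(d-1)$. ∎

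*Proof of Theorem 2(b)*: We average over orderings, as in Katona's method [16]. Order $[d]$ uniformly at random, and let $\mathcal I$ be the family of intervals of this order, including the empty set.

The family $\mathcal I$ is $\beta$-acyclic. Indeed, suppose it had a $\beta$-cycle, and consider the earliest element of the cycle and its two neighbours on the cycle. The interval joining it to the later neighbour would also contain the earlier neighbour, which is forbidden.

A set of size $s\ge1$ belongs to $\mathcal I$ with probability $(d-s+1)/\binom ds=1/\kappa_{d,s}$. Let $w$ be supported on $\mathcal A$, and let $w^{\mathcal I}$ agree with $w$ on patterns in $\mathcal I$ and vanish elsewhere. With $K:=\max_{A\in\mathcal A}\kappa_{d,|A|}$ we have $w\le K\,\mathbb Ew^{\mathcal I}$. Part (a) now gives
$$\chi(w)\le K\,\mathbb E\chi(w^{\mathcal I})=K\,\mathbb E\omega(w^{\mathcal I})\le K\omega(w).$$
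If $\mathcal A$ contains the layer of size $s\ge1$, then Lemma 4 with $D=d$ gives $\kappa(\mathcal A)\ge\kappa_{d,s}$. Since $\kappa(\mathcal A)\ge1$ always, this proves the case of equality.

For Remark 6, let $w$ be an integer weight. For each of the $d!$ orders, colour the weight $\lceil\kappa_dw^{\mathcal I}/d!\rceil$ from a separate palette. By part (a), each palette needs at most $\kappa_d\,\omega(w)/d!+2^d$ colours. Every pattern is an interval in at least $d!/\kappa_d$ orders, so each word $z$ receives at least $w(z)$ colours in total. ∎

*Proof of Theorem 2(c)*: The lower bound is Lemma 4 with $s=2$. For the upper bound, write the stated maximum as $a/b$ with positive integers $a,b$, and replace each edge of $\mathcal A$ by $b$ copies. Lemma 2(iii) gives $a$ forests such that every edge of $\mathcal A$ lies in exactly $b$ of them. Forests are $\beta$-acyclic, so subadditivity and part (a) give $b\chi(w)\le a\omega(w)$. ∎

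Our last result returns to the distance used in [7]. Points with equal labels are now similar if their restrictions to $M_u\cap M_v$ are at Euclidean distance less than $r_n$. As in [7], we also allow a tolerance that stays bounded without tending to zero.

**Theorem 3.** *With Euclidean similarity, every dataset satisfies $\sigma_k\le\tau_k\le2^d\sigma_k$.*

*Conversely, let the pattern be uniformly distributed on the layer of size $s\ge1$. Suppose that $\Delta/\log n\to\infty$ and $k=o(\Delta)$, and let $\varepsilon>0$. In each of the following cases there is a density satisfying (2.2) for which the stated bound holds with high probability.*

*(a) If $r_n=1$ for all $n$, then $\tau_k\ge(\kappa_{d,s}-\varepsilon)\sigma_k$.*

*(b) If $r_n\to0$, then $\tau_k\ge(2^{-s}\kappa_{d,s}-\varepsilon)\sigma_k$.*

Thus the worst Euclidean ratio for bounded tolerances lies between $\kappa_d$ and $2^d=O(d^{3/2}\kappa_d)$. Even when $r_n\to0$ it is at least $(3/2)^{d-o(d)}$, by taking $s=\lceil d/3\rceil$. We do not know its exact value in either case.

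*Proof of Theorem 3*: As before, imputation creates no similar pairs, so $\sigma_k\le\tau_k$. Imputing every lost entry by zero does not change similarity between points with the same pattern. Each of the $2^d$ pattern classes therefore has a $k$-good partition of size at most $\sigma_k$, which gives $\tau_k\le2^d\sigma_k$. For the lower bounds, note that Lemma 3 and the inequality $\tau_1\le k\tau_k$ hold for Euclidean similarity with the same proofs.

(a) Here $\Delta=np_{up}$. Take $R$ from Lemma 4 for the layer of size $s$, and fix large integers $J$ and $L$. Generate $X_j$ by choosing a uniformly random $z\in R$, with pattern $A$ say, and then choosing independent entries as follows.

- For $i\in A$, the entry has a continuous density supported at distance less than $1/(2d)$ from $3Jz_i$.
- For $i\notin A$, the entry has density $\psi(\cdot/L)/L$.

Call the point *regular* if $M_j=A$. Group the regular points by label and word. These groups have mean size at most $\mu:=\Delta/\big(\binom ds\#R\big)$, with equality for the label $y_0$.

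Every other point has a surviving entry $i\notin A$. Group these points by their label, the least such $i$, and $\lfloor X_j(i)\rfloor$. These groups have mean size at most $\Delta/L$. The concentration argument in Lemma 1 used only that the cells are disjoint and have Binomial sizes with means $O(\Delta)$. So with high probability all group sizes are within $o(\Delta)$ of their means.

Regular points with label $y_0$ and equal or compatible words are similar. As in (2.8), this gives
$$k\tau_k\ge\mu\chi(\mathbf 1_R)-o(\Delta).$$

Distinct regular groups with the same pattern have no similar pairs between them, so Lemma 3 applies to the regular points with $h_A=1$. The regular groups that meet the projections of a cube of side $J$ have pairwise compatible words, so $\sum_AN_A(Q)\le\mu\omega(\mathbf 1_R)+o(\Delta)$.

Among the remaining groups, those with the same $i$ and the same parity of $\lfloor X_j(i)\rfloor$ have no similar pairs between them, and so can share batches. Altogether,
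$$k\sigma_k\le\frac J{J-d}\,\mu\omega(\mathbf 1_R)+\frac{2d\Delta}L+o(\Delta).$$
Choose $R$ with $\chi(\mathbf 1_R)/\omega(\mathbf 1_R)$ close to $\kappa_{d,s}$, and then choose $J$ and $L$ large.

(b) Let $\pi_s$ be the volume of the unit ball in $\mathbb R^s$. In the proof of (2.8), redefine $V(z)$ for $z\in S^A$ as the set of points with label $y_0$ and pattern $A$ that lie within distance less than $r_n/2$ of $z$. Points belonging to equal or compatible words are again similar, by the triangle inequality on the common entries. Lemma 2(i), applied to these finitely many sets, then gives $k\tau_k\ge(2^{-s}\pi_s-o(1))\chi_n$ with high probability.

For the bound on $\sigma_k$, consider the grid of side $r_n/L$ in $\mathbb R^A$. By volume, at most $h:=\lceil\pi_s(L+2\sqrt s)^s\rceil$ grid cubes lie within distance $r_n$ of a given one, counting that cube itself. Greedy colouring therefore sorts the cells of each pattern into $h$ types as required in Lemma 3. The argument for (2.12) now gives $k\sigma_k\le(\pi_s+o(1))\omega_n$ with high probability.

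By the proof of Theorem 1(b) and by Theorem 2(b), we can choose $f$ so that the limit of $\chi_n/\omega_n$ is arbitrarily close to $\kappa_{d,s}$. This proves (b). ∎
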